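# HOW MUCH CHEAPER IS CHOOSING THAN EVALUATING THE ALTERNATIVES?

Claude

*Autonomous unpublished manuscript*

## Abstract

Picking a good candidate can take fewer measurements than reporting on all candidates. We determine how large the saving can be. Candidates are unit vectors, quality is the squared positive cosine with an unknown vector, and measurements are exact and linear. Suppose that a randomized procedure selects within $\varepsilon\le1/2$ of the best candidate using $q$ measurements. Over all such families, in all dimensions, the worst-case cost of enclosing every quality in an interval of width $\eta<1$ has three phases. It is $\Theta(q)$ for $\eta>\sqrt{\varepsilon(1+\varepsilon)}$ and infinite for $\eta<2\varepsilon\sqrt{1-\varepsilon^2}$. Strictly between these thresholds it is $((1+\sqrt3)/2)^{q+o(q)}$. For selectors that never fail, the middle phase becomes linear. We also prove a sharp quadratic law for linear scores: maximizing to accuracy $\delta$ with $q$ measurements implies estimating all candidates to accuracy $2\delta$ with $O(q\min\{q,\delta^{-2}\})$ measurements. No upper bound depends on the dimension or the number of candidates.

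## 1 Introduction

Suppose that a few measurements always suffice to pick a nearly best update from a long list. One might hope that the list is then simple, so that a few more measurements describe all its members. How many more are needed?

We use the setting of Anonymous (2026). A nonzero vector $g$ is observed through exact linear queries, and a unit candidate $u$ has quality

$$\kappa(u;g)=\frac{[\langle g,u\rangle]_+^2}{\|g\|^2}.\tag{1}$$

That paper computes the uncertainty left by one history that certifies a choice to tolerance $\varepsilon$. Given the selected quality, an alternative's quality can still vary by up to $\sqrt{\varepsilon(1+\varepsilon)}$. It also constructs one history after which fine intervals require many further queries. These results do not compare the costs of the two tasks on a general family, and they do not cover selectors that may fail.

Our main result makes this comparison for all families. Put

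$$\eta_-=2\varepsilon\sqrt{1-\varepsilon^2},\qquad \eta_+=\sqrt{\varepsilon(1+\varepsilon)},\qquad \varphi=\frac{1+\sqrt3}{2}.\tag{2}$$

If selection costs $q$ queries, Table 1 gives the largest possible cost of evaluating all candidates.

| Interval width | Selector succeeds with probability $2/3$ | Selector never fails |
|---|---|---|
| $\eta_+<\eta<1$ | $\Theta(q)$ | $\Theta(q)$ |
| $\eta_-<\eta<\eta_+$ | $\varphi^{q+o(q)}$ | $\Theta(q)$ |
| $0<\eta<\eta_-$ | $\infty$ | $\infty$ |

Table 1: **The cost of evaluation has three phases.** Here $\varepsilon$ and $\eta$ are fixed and $q\to\infty$.

The diameter found by Anonymous (2026) is therefore also a complexity threshold, though only for selectors that are allowed to fail. Both thresholds and the base $\varphi$ are exact.

The proof has three parts. Replaying a selector on the unexplained part of its input gives the linear phase. An information bound compresses every selector to a shortlist and gives the exponential upper bound. A construction with hidden labels attains that bound. The first part also yields the quadratic law for linear scores.

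## 2 Model: The Cost of a Choice and the Cost of a Report

A *family* is a finite nonempty set $U$ of unit vectors in some $\mathbb R^d$, known in advance. A *$q$-query procedure* observes at most $q$ values $\langle g,v\rangle$ on every run. Its directions and output are measurable functions of an independent seed and the earlier responses. They are defined for all response sequences. Only queries are counted. Throughout, $0<\varepsilon\le1/2$, and

$$\operatorname{reg}(u;g)=\max_{u'\in U}\kappa(u';g)-\kappa(u;g).$$

**Definition 1** (Selectors and evaluators). An *$\varepsilon$-selector* returns $\hat u\in U$ such that, for each $g\ne0$, $\operatorname{reg}(\hat u;g)\le\varepsilon$ with probability at least $2/3$. It is *robust* if this inequality holds for every seed. An *$\eta$-evaluator* returns intervals $(J_u)_{u\in U}$ such that, for each unit $g$, with probability at least $2/3$ every $J_u$ contains $\kappa(u;g)$ and has width at most $\eta$.

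Let $\mathcal E(q;\varepsilon,\eta)$ be the supremum, over families with a $q$-query $\varepsilon$-selector, of the least cost of an $\eta$-evaluator. Define $\mathcal E_{\rm rob}\le\mathcal E$ using robust selectors. These are exactly the selectors whose histories all certify their output in the sense of Anonymous (2026).

**Why a worst-case budget?** A selector may stop early on some inputs and measure every coordinate on others. A short history then says little about the family. A budget that holds on all inputs constrains the family itself.

**Two scalar inequalities.** Both thresholds come from the following facts.

**Lemma 2.** *(i) If $c,\rho,s\ge0$ and $c^2/(1+\varepsilon)+\rho^2/\varepsilon\le s^2$, then for all real $x,y$,*

$$cx+\rho y\le s\sqrt{[x]_+^2+\varepsilon(x^2+y^2)}.\tag{3}$$

*(ii) For $a\in\mathbb R$, $T\ge0$ and $0<\lambda\le1$,*

$$[a+T]_+^2-[a-T]_+^2\le(\lambda a+T)^2/\lambda.\tag{4}$$

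With $s=1$, the ellipse in (i) is a case of the stopping predicate of Anonymous (2026, Proposition 2).

## 3 An Exact Law for the Cost of Evaluation

**Theorem 3** (Three phases). *Fix $0<\varepsilon\le1/2$ and $0<\eta<1$. As $q\to\infty$,*

$$\mathcal E(q;\varepsilon,\eta)=\begin{cases}\Theta(q),&\eta>\eta_+,\\ \varphi^{q+o(q)},&\eta_-<\eta<\eta_+,\\ \infty,&\eta<\eta_-,\end{cases}\qquad \mathcal E_{\rm rob}(q;\varepsilon,\eta)=\begin{cases}\Theta(q),&\eta>\eta_-,\\ \infty,&\eta<\eta_-.\end{cases}$$

*The same holds if the evaluator must work for every nonzero $g$ without knowing its norm.*

The upper bounds are Theorem 4 and Proposition 7. The lower bounds are Theorem 9. Appendix B.5 treats an unknown norm.

**Proof idea.** Let $e_0$ be a candidate. Consider alternatives with coefficient $c$ on $e_0$ and coefficient $\rho$ on a unit vector $w$, which ranges over a large sphere. The choice $e_0$ is safe against these two components when $(c,\rho)$ lies in the ellipse. Until the sphere has been measured, the alternatives' qualities remain uncertain by $2c\rho$.

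If the alternatives have no other component, then $c^2+\rho^2=1$, and the largest value of $2c\rho$ is $\eta_-$. Selection is then free. On the whole ellipse the largest value is $\eta_+$, but a unit candidate now needs a third component. The selector must search that component. The search takes doubly logarithmic time in the number of candidates, whereas evaluation takes logarithmic time.

**What the law says.** At $\varepsilon=0.05$, the thresholds are approximately $0.100$ and $0.229$. Width $0.24$ always costs a constant multiple of selection. Width $0.22$ can cost exponentially more. Width $0.09$ has no bound in terms of the selection cost. The middle phase is nonempty for every $\varepsilon<1/2$, and its growth rate depends on neither $\varepsilon$ nor $\eta$.

## 4 From One Selector to Simultaneous Precision

### 4.1 Replaying the selector

**Theorem 4** (Replay). *There is an absolute constant $C$ such that, for $q\ge1$ and $0<\gamma\le1$,*

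$$\mathcal E\big(q;\varepsilon,(1+\gamma)^2\eta_+\big)\le C\gamma^{-2}\,q\min\{q,1/\varepsilon\}.$$

Write $g=p+r$, where $p$ is the projection on a measured subspace. We run the selector on $\lambda p+r$ and $\lambda p-r$, with $\lambda=\sqrt{\varepsilon/(1+\varepsilon)}$, and measure both outputs. If the current intervals are invalid, one output probably explains a definite part of $r$. This gives the bound with $q/\varepsilon$. The bound with $q^2$ uses the following structure, which makes each step explain more.

**Proposition 5** (Selection forces a nearby subspace). *Let $\delta>0$. Suppose that, for each $0<\|g\|\le1$, a $q$-query procedure returns $\hat u\in U$ satisfying*

$$[\langle g,\hat u\rangle]_+\ge\max_{u\in U}\langle g,u\rangle-\delta\tag{5}$$

*with probability at least $2/3$. Then some subspace $V$ satisfies*

$$\dim V\le2\cdot144^2(q+1)^2,\qquad \max_{u\in U}\operatorname{dist}(u,V)^2\le2\cdot10^4\,\delta^2(q+1).$$

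An $\varepsilon$-selector satisfies (5) with $\delta=\sqrt\varepsilon$.

### 4.2 A shortlist of doubly exponential size

**Theorem 6** (Shortlist). *For $b>\varphi$ and $0<\gamma\le1$, there is a constant $C_{b,\gamma}$ with the following property. Every family with a $q$-query $\varepsilon$-selector has a subfamily $U'$ such that*

$$\log|U'|\le C_{b,\gamma}\,b^q,\qquad \min_{u\in U'}\operatorname{reg}(u;g)\le\varepsilon+\gamma\quad\text{for all }g\ne0.$$

**Why this base?** Draw the input from any prior. Add a little Gaussian noise with the prior's second-moment matrix, and perturb the amplitude. A procedure with $D$ nats of information about the direction can obtain about $D/2$ nats of signal from its next query. The uncertain amplitude delays the use of that precision by one query. The resulting growth is $D_{t+1}=D_t+D_{t-1}/2$, whose rate is $\varphi$.

A shortlist places every candidate within distance nearly $\varepsilon$ of the span of a few listed candidates. One Gaussian sketch measures all those spans. For a robust selector, a direct iteration gives a much smaller collection of subspaces.

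**Proposition 7** (Above the lower threshold). *Fix $\varepsilon$, $\eta>\eta_-$ and $b>\varphi$. Then $\mathcal E(q;\varepsilon,\eta)=O(b^q)$ and $\mathcal E_{\rm rob}(q;\varepsilon,\eta)=O(q)$. Both evaluators are nonadaptive.*

### 4.3 A sharp quadratic law for linear scores

A *$\delta$-maximizer* returns $\hat u\in U$ with $\langle g,\hat u\rangle\ge\max_u\langle g,u\rangle-\delta$. A *$\delta'$-estimator* returns all values $\langle g,u\rangle$ to within $\delta'$. Each must succeed with probability at least $2/3$ for every $\|g\|\le1$. Let $\mathcal L(q;\delta,\delta')$ be the supremum of the least estimation cost over families with a $q$-query $\delta$-maximizer.

**Theorem 8** (Quadratic law). *There are absolute constants $c_0,C>0$ such that the following hold for $q\ge1$ and $0<\delta<1$.*

*(a) If $0<\gamma\le1$, then $\mathcal L(q;\delta,(1+\gamma)\delta)\le C\gamma^{-2}q\min\{q,\delta^{-2}\}$.*

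*(b) If $A\ge1$ and $\min\{q,\delta^{-2}\}\ge CA^2$, then $\mathcal L(q;\delta,A\delta)\ge c_0A^{-2}q\min\{q,\delta^{-2}\}$.*

*(c) If $0<A<1$, then $\mathcal L(q;\delta,A\delta)=\infty$.*

Thus randomized maximization over a Euclidean ball can reduce the cost of uniform approximation to its square root, and no further. The linear score has no exponential phase.

## 5 Finer Precision Can Cost Exponentially More

**Theorem 9** (Matching families). *Fix $\varepsilon$ and $0<\eta<1$.*

*(a) $\mathcal E_{\rm rob}(q;\varepsilon,\eta)=\Omega(q)$.*

*(b) If $\eta<\eta_-$, then $\mathcal E_{\rm rob}(0;\varepsilon,\eta)=\infty$.*

*(c) If $\eta<\eta_+$, then $\mathcal E(q;\varepsilon,\eta)=\Omega(b^q)$ for every $1<b<\varphi$.*

**A family with hidden labels.** For (c), choose $0<s<1$ with $s^2\eta_+>\eta$. Let $\mathcal W$ be a fine net of $S^{n-1}$. Adjoin to $\mathbb R^n$ orthonormal axes $e_0$ and $(f_w)_{w\in\mathcal W}$. The family consists of $e_0$ and

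$$u_{w,\pm}=ce_0\pm\beta f_w+\rho w,\qquad c=s\sqrt{\tfrac{1+\varepsilon}2},\quad \rho=s\sqrt{\tfrac\varepsilon2},\quad \beta=\sqrt{1-c^2-\rho^2}.\tag{6}$$

These vectors exist because $c^2+\rho^2=s^2(1/2+\varepsilon)<1$.

**Why choosing is cheap.** A candidate beats $e_0$ by more than $\varepsilon$ only if the input has a large coordinate on its label $f_w$. A constant number of queries compares all large labels without identifying them. Identifying the winner then takes $\log_b n+O(1)$ queries. The evaluator must also handle inputs whose label coordinates all vanish. Those inputs cost $\Omega(n)$ queries.

## 6 Related Work

**Uncertainty after selection.** Anonymous (2026) supplies the score, the robust stopping predicate and the diameter $\eta_+$. Its antipodal lower-bound argument appears here as Lemma 11. Our results concern the relation between two query complexities on an arbitrary family.

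**Optimization and uniform approximation.** For deterministic algorithms on convex symmetric classes, these tasks are equivalent up to constants (Wasilkowski, 1984; Novak, 1988). The closest randomized result we know is due to Krieg (2026). It converts expected optimization error $\delta$ with $q$ queries into uniform error $O(q^2\delta)$ with $O(q)$ queries, for every convex symmetric class. Theorem 8 is restricted to Euclidean balls. There it preserves the accuracy and determines the extra cost.

**Adaptive linear measurements.** Indyk et al. (2011) locate a dominant coordinate among $K$ with $O(\log\log K)$ queries; see also Kunsch & Wnuk (2026). Price & Woodruff (2013) prove the matching order by showing that information grows at most geometrically. Lemma 12 modifies the former method to use one query per step. Theorem 6 extends the latter argument to arbitrary priors and finds the exact rate. The averaging over a hidden signal in Proposition 5 is related to Arias-Castro et al. (2013).

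**Other ingredients.** The replay uses the energy argument of orthogonal matching pursuit (Pati et al., 1993). Proposition 5 uses a regularized design of the Kiefer & Wolfowitz (1960) type. Gaussian sketches for approximation go back to Mathé (1991). Maiti et al. (2026) use a union of balls to separate adaptive from nonadaptive linear bandits. Theorem 8(b) uses the same geometry, together with median elimination (Even-Dar et al., 2002).

## 7 Discussion and Conclusion

The existence of a cheap selector limits how complicated a family can be. At widths above $\eta_+$, this limit makes evaluation comparably cheap. At widths below $\eta_-$, it gives no control. Between them, everything depends on whether the selector may fail.

We have not determined the cost at the thresholds themselves. We also do not know whether the quadratic term in Theorem 4 is sharp as $\varepsilon\to0$; sharpness is proved for the linear score. Noisy responses and computational cost are outside the model.

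## A Basic Tools

### A.1 Proof of Lemma 2

Cauchy–Schwarz gives $c[x]_++\rho|y|\le s\sqrt{(1+\varepsilon)[x]_+^2+\varepsilon y^2}$, which implies (3).

If $a\ge T$, the left side of (4) is $4aT\le(\lambda a+T)^2/\lambda$. If $a\le-T$, it is zero. Otherwise it is $(a+T)^2$, and

$$\lambda a+T=\tfrac{1+\lambda}2(a+T)+\tfrac{1-\lambda}2(T-a)\ge\sqrt\lambda\,(a+T).\qquad\square$$

### A.2 Adaptive queries in orthonormal form

Suppose the input is a known affine image of $x\in\mathbb R^n$. Each query is then a query to $x$. Orthogonalize the directions, simulate redundant responses, and pad the run. A $q$-query procedure becomes one that asks exactly $k=\min\{q,n\}$ orthonormal queries $a_1,\dots,a_k$ to $x$. Their span contains all the original directions. Each $a_t$ is a function of the seed and the earlier responses $y_i=\langle a_i,x\rangle$.

**Lemma 10.** *(i) Let $x=x_0+\tau z$, where $\tau>0$ and $z$ is standard Gaussian and independent of $x_0$ and the seed. Given $x_0$, the seed and the earlier responses, $y_t\sim N(\langle a_t,x_0\rangle,\tau^2)$.*

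*(ii) Let $x$ be uniform on $S^{n-1}$, and let $p$ be its projection on the measured span. Then $\mathbb E\|p\|^2=k/n$. Given the seed and responses, $x-p$ is symmetric.*

*Proof.* Given the past, the next direction is fixed. By induction and rotation invariance, the unmeasured part of $z$ is standard Gaussian in the unmeasured subspace. This proves (i). In (ii), the unmeasured part is likewise uniform on a sphere in that subspace. Query $t$ multiplies its expected squared radius by $(n-t)/(n-t+1)$. $\square$

### A.3 Nets and Gaussian sketches

We use two standard facts (Vershynin, 2018). For $0<\zeta\le1$, the sphere $S^{n-1}$ has a $\zeta$-net with at most $(3/\zeta)^n$ points.

Next, let $z_1,\dots,z_m$ be independent standard Gaussian queries, and put $\hat g=m^{-1}\sum_i\langle g,z_i\rangle z_i$. Bernstein's inequality gives, for each unit $v$ and $0<t\le1$,

$$\Pr\{|\langle\hat g-g,v\rangle|>t\|g\|\}\le2e^{-c_1mt^2},\tag{7}$$

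where $c_1>0$ is absolute. Taking $v=g/\|g\|$ shows that the mean squared response estimates $\|g\|^2$ to relative error $t$.

## B Proofs of the Upper Bounds

### B.1 The nearby subspace

We prove Proposition 5. Put $k=q+1$ and $\sigma=100\delta\sqrt k$. Over weights $c_u\ge0$, maximize

$$\log\det(I+M)-\sigma^2\sum_uc_u,\qquad M=\sum_uc_uuu^\top.$$

The first term grows only logarithmically, so a maximizer exists. Let $B=(I+M)^{-1/2}$ and $v_u=Bu/\sigma$. The first-order conditions give $\|v_u\|\le1$, with equality when $c_u>0$. Hence

$$m:=\sigma^2\sum_uc_u=\operatorname{tr}\big(M(I+M)^{-1}\big).$$

Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above one. Then $\dim V\le2m$ and $\operatorname{dist}(u,V)^2\le2\|Bu\|^2\le2\sigma^2$. It remains to exclude $m\ge(144k)^2$, which we now assume.

**A hidden candidate.** Draw $v=v_u$ with probability $\sigma^2c_u/m$. Then $\Gamma=\mathbb Evv^\top=BMB/m$ has trace one and satisfies $\Gamma\preceq I/m$. In particular, its rank is at least $k$. Independently draw $\xi\sim N(0,\Gamma)$, and set

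$$s=\frac1{6\sqrt k},\qquad x=sv+\xi,\qquad g=Bx/7.$$

For all $u\in U$, we have $\langle g,u\rangle=(\sigma/7)\langle x,v_u\rangle$.

Run the procedure on $g$ and append the query $\hat u$. On the range of $\Gamma$, write $\Gamma^{-1/2}x=s\tilde v+z$. Here $z$ is standard Gaussian and $\mathbb E\tilde v\tilde v^\top=I$. Put the queries to this vector in orthonormal form, with responses $y\in\mathbb R^k$. Their span contains $\Gamma^{1/2}v_{\hat u}$, whose norm is at most $m^{-1/2}$. Thus

$$|\langle x,v_{\hat u}\rangle|\le\|y\|/\sqrt m.\tag{8}$$

**The candidate is not detected.** Let $P_v$ be the law of the seed and responses given $v$. Let $P_0$ be their law when $s$ is replaced by zero. By Lemma 10 and the chain rule,

$$\mathbb E_v\operatorname{KL}(P_0\|P_v)=\frac{s^2}2\,\mathbb E_{P_0}\sum_{t\le k}\mathbb E_v\langle a_t,\tilde v\rangle^2=\frac{s^2k}2=\frac1{72}.$$

Pinsker's and Jensen's inequalities bound the average total variation distance by $1/12$. Under $P_0$, the vector $y$ is standard Gaussian. Therefore

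$$\Pr\{\|y\|>6\sqrt k\}\le\tfrac1{36}+\tfrac1{12}.$$

Each of the events $\|\xi\|>6$ and $|\langle\xi,v\rangle|>6/\sqrt m$ has probability at most $1/36$. These three bounds sum to $1/6$. Outside the three events, $0<\|g\|\le1$ almost surely. So with positive probability none occurs and (5) holds. Then (8) gives

$$\delta\ge\frac\sigma7\Big(s-\frac6{\sqrt m}-\frac{6\sqrt k}{\sqrt m}\Big)\ge\frac\sigma{84\sqrt k}>\delta,$$

a contradiction. $\square$

### B.2 The replay

We prove Theorems 4 and 8(a) together, for every $0<\|g\|\le1$. For a selector, set $\delta=\sqrt\varepsilon$ and $\lambda=\sqrt{\varepsilon/(1+\varepsilon)}$. For a maximizer, set $\lambda=0$; here $g=0$ is also allowed.

Let all candidates lie within distance $\rho>0$ of a subspace $V$. Measure a basis of $V$ and start with $W=V$. In each of $N=\lceil15\rho^2/(\gamma\delta)^2\rceil$ rounds, do the following.

1. Record $p=P_Wg$, and write $r=g-p$.
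2. Run the procedure with fresh seeds on $x_\pm=\lambda p\pm r$.
3. Query both returned candidates and add them to $W$.

Since $x_\pm=\pm g+(\lambda\mp1)p$ and $p$ is known, each simulated query costs one query to $g$. The total is at most $\dim V+2(q+1)N$.

Call a round *good* if its recorded $p$ satisfies

$$\lambda\langle p,u\rangle+|\langle r,u\rangle|\le(1+\gamma)\delta\qquad\text{for all }u\in U.\tag{9}$$

In a bad round, $\max_u\langle x_\pm,u\rangle>(1+\gamma)\delta$ for one sign. The corresponding call succeeds with conditional probability at least $2/3$. Suppose it does, and put $t=|\langle r,\hat u\rangle|$. For a maximizer, $t>\gamma\delta$ follows directly. For a selector, the identity $(1+\varepsilon)\lambda^2=\varepsilon$ gives

$$\begin{aligned}(1+\gamma)^2\varepsilon&<(\lambda\|p\|+t)^2+\varepsilon(\lambda^2\|p\|^2+\|r\|^2)\\&=\varepsilon\|g\|^2+2\lambda\|p\|t+t^2\le(\sqrt\varepsilon+t)^2.\end{aligned}$$

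So $t>\gamma\delta$ in both cases. Adding $\hat u$ lowers $\|r\|^2$ by $t^2/\operatorname{dist}(\hat u,W)^2\ge(\gamma\delta/\rho)^2$.

The total decrease is at most one. The expected number of bad rounds is therefore at most $\tfrac32\rho^2/(\gamma\delta)^2\le N/10$. Choose a round uniformly at random. It is good with probability at least $9/10$.

For the linear score, output $\langle p,u\rangle$. For $\kappa$, put $a=\langle p,u\rangle$ and $T=(1+\gamma)\delta-\lambda a\ge0$, and output

$$J_u=\big[[a-T]_+^2,\ [a+T]_+^2\big].$$

By (9), this interval contains $[\langle g,u\rangle]_+^2$. By (4), its width is at most $(1+\gamma)^2\varepsilon/\lambda=(1+\gamma)^2\eta_+$.

The choice $V=\{0\}$, $\rho=1$ costs $O(q/(\gamma\delta)^2)$ queries. The subspace from Proposition 5 costs $O(q^2/\gamma^2)$. Use the cheaper choice. $\square$

### B.3 The shortlist

We prove Theorem 6. Constants here depend only on $b$ and $\gamma$. Put $\tau=\gamma/38$, and fix a finite $\tau$-net $X$ of the unit sphere. On that sphere, $\operatorname{reg}(u;\cdot)$ is 4-Lipschitz.

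**A perturbed prior.** Let $\mu$ be any distribution on $X$. Draw $g\sim\mu$ and put $\Gamma=\mathbb Egg^\top$. Run the selector on

$$x=(1+\tau G)g+\tau\Gamma^{1/2}z,$$

where $G\sim N(0,1)$, $z$ is standard Gaussian on the range of $\Gamma$, and all draws are independent. Put the queries to $\Gamma^{-1/2}x$ in orthonormal form, with $k\le q$ queries. By Lemma 10,

$$y_t=(1+\tau G)s_t+\tau z_t,\qquad s_t=\langle a_t,\Gamma^{-1/2}g\rangle,$$

where $z_t$ is standard normal given $g$, $G$, the seed and the past.

Since $2\varphi(\varphi-1)=1$ and $b>\varphi$, we can choose $0<\alpha<1$ with

$$\vartheta:=\frac\alpha{2b}+\frac{1+\alpha}{2b(b-1)}<1.$$

Let $P$ be the joint law of $g$, the seed and the responses. Define a reference law $Q$ by replacing the responses with independent variables of density $\frac\alpha2(1+|y|)^{-1-\alpha}$, independent of $g$ and the seed. Let $D_t$ be the divergence $\operatorname{KL}(P\|Q)$ up to response $t$. Put

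$$\ell_t=\tfrac12\mathbb E_P\log(1+s_t^2),\qquad \ell_0=D_0=0.$$

These quantities are finite because $\mu$ has finite support.

**Information limits the next signal.** Under $Q$, the direction $a_{t+1}$ is independent of $g$, so $\mathbb E_Qs_{t+1}^2=1$. Apply the variational inequality $\mathbb E_PF\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^F$ to $F=\log(1+s_{t+1}^2)$. This gives

$$2\ell_{t+1}\le D_t+\log2.\tag{10}$$

**The amplitude absorbs the latest signal.** Fix $g$, the seed and a point $(y_1,\dots,y_t)$. This fixes $\mathbf s=(s_1,\dots,s_t)^\top$. Integrating over $G$ shows that the conditional response density at this point equals the density of $N(\mathbf s,\tau^2(I+\mathbf s\mathbf s^\top))$ there. It is therefore at most $\tau^{-t}(1+s_t^2)^{-1/2}$.

Also $1+|y_i|\le(2+|G|+|z_i|)\sqrt{1+s_i^2}$. Jensen's inequality gives $\mathbb E_P\log(1+|y_i|)\le\ell_i+\log4$. Taking the expected logarithm of the density ratio yields

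$$\begin{aligned}D_t&\le t\log\frac2{\alpha\tau}-\ell_t+(1+\alpha)\sum_{i=1}^t(\ell_i+\log4)\\&\le C_0t+\alpha\ell_t+(1+\alpha)\sum_{i<t}\ell_i.\end{aligned}\tag{11}$$

If $\ell_i\le C_1b^i$ for all $i\le t$, then (10) and (11) give

$$\ell_{t+1}\le C_0t+1+\vartheta C_1b^{t+1}.$$

The induction closes with $C_1=\sup_{t\ge0}(C_0t+1)/((1-\vartheta)b^{t+1})$. Hence $D_k\le C_2b^q$, uniformly in $\mu$.

**One candidate serves many inputs.** We have $\mathbb E\|x-g\|^2=2\tau^2$. With probability at least $7/8$, therefore, $\|x-g\|\le4\tau$ and $\|x/\|x\|-g\|\le8\tau$.

Say that $u$ *serves* $g$ if $\operatorname{reg}(u;g)\le\varepsilon+32\tau$. The event $S$ that the output serves $g$ has $P(S)\ge2/3-1/8>1/2$. Data processing gives $D_k\ge P(S)\log(1/Q(S))-\log2$. Thus

$$Q(S)\ge\pi_0:=\tfrac14e^{-2C_2b^q}.$$

Under $Q$, the output is independent of $g$. So some fixed candidate serves a set of $\mu$-measure at least $\pi_0$. This holds for every $\mu$. By the finite minimax theorem, there is a distribution $\nu$ on $U$ that serves each $g\in X$ with probability at least $\pi_0$.

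**Sampling the list.** For $g\in X$, let $\theta_g\in[-1,1]$ be the least value of $\langle g,u\rangle$ among candidates serving $g$. Put

$$\chi_g(u)=\min\big\{1,\ [1+(\langle g,u\rangle-\theta_g)/\tau]_+\big\}.$$

Then $\mathbb E_\nu\chi_g\ge\pi_0$. Draw $u_1,\dots,u_n$ independently from $\nu$, and let $\sigma_i$ be independent uniform signs. We use symmetrization and the contraction principle: applying an $L$-Lipschitz function to each term multiplies the expected supremum of a Rademacher sum by at most $L$ (Ledoux & Talagrand, 1991, Chapter 4). They give

$$\mathbb E\max_{g\in X}\Big(\mathbb E_\nu\chi_g-\frac1n\sum_i\chi_g(u_i)\Big)\le\frac2{n\tau}\,\mathbb E\Big(\Big\|\sum_i\sigma_iu_i\Big\|+\Big|\sum_i\sigma_i\Big|\Big)\le\frac4{\tau\sqrt n}.$$

Take $n=\lceil25/(\tau\pi_0)^2\rceil$, so the right side is below $\pi_0$. Some sample $U'$ then contains, for every $g\in X$, a candidate with $\chi_g(u)>0$. That candidate has $\langle g,u\rangle>\theta_g-\tau$, so its regret is at most $\varepsilon+34\tau$. Passing from $X$ to the sphere adds $4\tau$. Finally, $\log n=O(b^q)$. $\square$

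### B.4 From subspaces to intervals

We prove Proposition 7. Let $0<\gamma\le1/10$.

**Evaluating a covered family.** Let $\mathcal Z$ be a finite collection of subspaces of dimension at most $k$. Suppose each candidate is within distance $\rho\le1/\sqrt2$ of one of them. We claim that $O((k+\log|\mathcal Z|)/\gamma^2)$ nonadaptive queries give intervals of width

$$2\rho\sqrt{1-\rho^2}+8\gamma.\tag{12}$$

Let $\|g\|\le1$. Apply (7), with $t=\gamma/2$, to a $1/2$-net of the unit sphere of each subspace. With probability at least $9/10$, we get $\|P_Z(\hat g-g)\|\le\gamma$ for all $Z\in\mathcal Z$. Assume this event.

Write a candidate as $u=cx+r$, with $x$ a unit vector in its subspace $Z$, $r\perp Z$ and $c>0$. Put $\rho_u=\|r\|\le\rho$, so that $\rho_u\le c$. Let $t$ be the number closest to zero within distance $\gamma$ of $\langle\hat g,x\rangle$. Then

$$|t|\le|\langle g,x\rangle|,\qquad |t-\langle g,x\rangle|\le2\gamma.$$

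Set $a=ct$ and $T=\rho_u\sqrt{1-t^2}$. The value $\langle g,u\rangle$ is within $2\gamma$ of $[a-T,a+T]\subseteq[-1,1]$. Hence $[\langle g,u\rangle]_+^2$ lies in

$$\big[[a-T]_+^2-4\gamma,\ [a+T]_+^2+4\gamma\big].$$

By (4) with $\lambda=\rho_u/c$, the width is at most $2c\rho_u+8\gamma$. This also holds when $\rho_u=0$. Since $2\rho\sqrt{1-\rho^2}$ increases on $[0,1/\sqrt2]$, the claim follows.

**A cover from a shortlist.** Take $U'$ from Theorem 6 and fix $u\in U$. Start with $Z=\{0\}$. Write $u=p+r$, with $p\in Z$ and $r\perp Z$, and suppose $\rho=\|r\|>\varepsilon+2\gamma$. Consider the unit input

$$g=\sqrt{\tfrac{1-\rho}2}\,\frac p{\|p\|}+\sqrt{\tfrac{1+\rho}2}\,\frac r\rho,$$

omitting the first term when $p=0$. Direct calculation gives $\kappa(u;g)=(1+\rho)/2$. So some $z\in U'$ has

$$\kappa(z;g)\ge\tfrac{1+\rho}2-\varepsilon-\gamma\ge\tfrac{1-\rho}2+\gamma.$$

It follows that $\langle g,z\rangle\ge\sqrt{(1-\rho)/2}+\gamma/2$, and hence $\langle r,z\rangle\ge\rho\gamma/2\ge\gamma^2$. Adding $z$ to $Z$ lowers $\|r\|^2$ by at least $\gamma^4$.

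The process stops within $k=\lceil\gamma^{-4}\rceil$ steps. The spans of at most $k$ members of $U'$ therefore cover $U$ to distance $\varepsilon+2\gamma$. The logarithm of their number is at most $k\log(1+|U'|)=O(b^q)$.

**A cover from a robust selector.** Fix the seed. For a unit vector $x$, let $W(x)$ be spanned by $x$, the queries on input $x$, and the returned candidate. Its dimension is at most $q+2$.

Fix $u\in U$, and put $c=\langle x,u\rangle$ and $\rho=\operatorname{dist}(u,W(x))$. If $\rho>0$, let $w$ be the unit direction of the residual of $u$. Every input $x+tw$ produces the same run as $x$. Robustness gives

$$[c+t\rho]_+^2\le1+\varepsilon(1+t^2)\qquad(t\ge0).$$

Letting $t\to\infty$ gives $\rho^2\le\varepsilon$. If $c>0$, the choice $t=(1+\varepsilon)\rho/(\varepsilon c)$ gives $c^2/(1+\varepsilon)+\rho^2/\varepsilon\le1$. Equivalently,

$$\rho^2-\varepsilon^2\le\frac\varepsilon{1+\varepsilon}(1-c^2-\varepsilon^2).\tag{13}$$

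Both conclusions also hold when $\rho=0$.

Start with $\mathcal Z_0=\{W(x_0)\}$ for any unit $x_0$. Form $\mathcal Z_{i+1}$ from the spaces $W(x)$, as $x$ ranges over $\gamma$-nets of the unit spheres of the members of $\mathcal Z_i$. If $u$ is at distance $\rho_i<1$ from its nearest member of $\mathcal Z_i$, some net point has

$$c\ge\sqrt{1-\rho_i^2}\,(1-\gamma^2/2)>0,\qquad 1-c^2\le\rho_i^2+\gamma^2.$$

Since $\varepsilon/(1+\varepsilon)\le1/3$, induction in (13) gives $\rho_i^2\le\varepsilon^2+3^{-i}+\gamma^2$. Choose $i$ with $3^{-i}\le\gamma^2$. Then $\mathcal Z_i$ covers $U$ to distance $\varepsilon+2\gamma$, and

$$\log|\mathcal Z_i|\le i(q+2)\log(3/\gamma)=O(q).$$

For both covers, (12) tends to $\eta_-$ as $\gamma\to0$. A sufficiently small fixed $\gamma$ completes the proof. $\square$

### B.5 An unknown norm

The evaluators above enclose $[\langle g,u\rangle]_+^2$ with probability at least $9/10$ whenever $0<\|g\|\le1$. By (7), $O(\gamma^{-2})$ queries let us rescale any nonzero input so that $1-\gamma\le\|g\|^2\le1$, with probability at least $9/10$. Then

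$$0\le\kappa(u;g)-[\langle g,u\rangle]_+^2\le\gamma.$$

Extend each interval upward by $\gamma$. The inequalities on $\eta$ in Theorem 3 are strict, so its upper bounds persist. Its lower bounds use only unit inputs.

## C Proofs of the Lower Bounds

### C.1 Antipodal inputs

**Lemma 11.** *Let the input be a known affine image of $h\in S^{n-1}$, and let $0<\zeta<1$. Suppose that no output is correct for both $h=p+r$ and $h=p-r$ whenever $p\perp r$ and $\|p\|\le\zeta$. Then success probability $2/3$ requires at least $\zeta^2n/3$ queries.*

*Proof.* Draw $h$ uniformly and apply Lemma 10(ii) to a $k$-query procedure. When $\|p\|\le\zeta$, the conditional success probability is at most $1/2$. Markov's inequality gives $2/3\le1/2+k/(2n\zeta^2)$. $\square$

Let $\zeta<1/2$, and let $\mathcal W$ be a $\zeta$-net of $S^{n-1}$ with at most $(3/\zeta)^n$ points. For $p,r$ as in the lemma, a point $w\in\mathcal W$ nearest to $r/\|r\|$ satisfies

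$$\langle p+r,w\rangle\ge1-2\zeta,\qquad\langle p-r,w\rangle\le-(1-2\zeta).\tag{14}$$

In each application below, $\zeta$ is a small constant independent of $n$.

**Proof of Theorem 9(a).** Take $U=\mathcal W$ and $n=q$. Measuring every coordinate is a robust selector. By (14), some quality differs by at least $(1-2\zeta)^2>\eta$ between the two inputs. Lemma 11 gives $\Omega(q)$. $\square$

**Proof of Theorem 9(b).** Take $c=\sqrt{1-\varepsilon^2}$, $\rho=\varepsilon$ and

$$U=\{e_0\}\cup\{ce_0+\rho w:w\in\mathcal W\}.$$

Here $c^2/(1+\varepsilon)+\rho^2/\varepsilon=1$. By (3), returning $e_0$ is always correct. On the unit input $(e_0+h)/\sqrt2$, the candidate indexed by $w$ has quality $\frac12(c+\rho\langle h,w\rangle)^2$, since $c\ge\rho$. By (14), some quality differs between the antipodal inputs by at least

$$2c\rho(1-2\zeta).\tag{15}$$

This exceeds $\eta$ for small $\zeta$, because $2c\rho=\eta_-$. Evaluation costs at least $\zeta^2n/3$, and $n$ is arbitrary. $\square$

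### C.2 Locating a coordinate at the optimal rate

**Lemma 12.** *For $1<b<\varphi$, there is $\theta>0$ with the following property. Let $S$ be a known set of at most $K$ coordinates. Suppose that some $j\in S$ has $z_j\ne0$ and $\|z_{S\setminus\{j\}}\|\le\theta|z_j|$. Then $1+\lceil\log_b\log(40K)\rceil$ queries find $j$ with probability at least $19/20$.*

*Proof.* Put $d_t=\lceil\exp(b^t)\rceil$. Draw independent uniform signs $\sigma_i$. For $t\ge1$, independently draw each $h_t(i)$ uniformly from $\{1+l/d_t:0\le l<d_t\}$. Set $h_0\equiv1$ and $S_{-1}=S_0=S$. Define the ideal sets and responses by

$$S_t=\{i\in S_{t-1}:h_t(i)=h_t(j)\},\qquad y_t=\sum_{i\in S_{t-1}}h_t(i)\sigma_iz_i.$$

The procedure first queries $y_0$. At step $t\ge1$, it queries $y_t$ and rounds $h_{t-1}(j)\,y_t/y_{t-1}$ to the nearest multiple of $1/d_t$. It uses the result as $h_t(j)$ to form $S_t$. If a step is undefined, it returns an arbitrary index.

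Along the ideal sequence, write $y_t=h_t(j)\sigma_jz_j(1+e_t)$. The signs are independent of the hashes, so

$$\mathbb Ee_t^2\le\frac{4\theta^2}{d_1\cdots d_{t-1}},$$

where an empty product is one. By Chebyshev's inequality, the probability that $|e_t|>1/(10d_{t+1})$ for some $t\ge0$ is at most

$$400\,\theta^2\sum_{t\ge0}\frac{d_{t+1}^2}{d_1\cdots d_{t-1}}.$$

For $t\ge1$, the summand is at most $4\exp\big(2b^{t+1}-(b^t-b)/(b-1)\big)$. The series converges because $2b(b-1)<1$. Choose $\theta$ so that the displayed bound is at most $1/40$.

Outside this event, the number rounded at step $t$ is $h_t(j)(1+e_t)/(1+e_{t-1})$. It differs from $h_t(j)$ by at most $4/(9d_t)<1/(2d_t)$. By induction, the procedure follows the ideal sequence.

At $T=\lceil\log_b\log(40K)\rceil$, another index survives with probability at most $K/d_T\le1/40$. Return an element of $S_T$. $\square$

### C.3 The family with hidden labels

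We prove Theorem 9(c) using (6). On inputs $(e_0+h)/\sqrt2$, the labels contribute nothing. Since $2c\rho=s^2\eta_+>\eta$, the gap (15) exceeds $\eta$ for small $\zeta$. Evaluation therefore costs at least $\zeta^2n/3$.

It remains to construct a selector. Constants below may depend on $\varepsilon,\eta,b$, but not on $n$. Take $\theta$ from Lemma 12 and set

$$\gamma=(1-s)\varepsilon/24,\qquad\omega=\min\{\gamma^2,\theta\gamma\},\qquad D=\lceil700/\omega^4\rceil.$$

**Step 1: normalize and sketch.** By (7), a constant number of queries lets us rescale the input so that $1/2\le\|g\|\le1$, with probability at least $0.99$. Assume this, and write

$$g=xe_0+\sum_wz_wf_w+y,\qquad y\in\mathbb R^n.$$

The set $H=\{w:|z_w|\ge\gamma\}$ has at most $\gamma^{-2}$ elements. Take a fresh Gaussian sketch $\hat y$ of $y$ with a constant number of queries. Let $\psi(w)$ be $\langle\hat y,w\rangle$ clipped to $[-1,1]$. By (7), with probability at least $0.99$,

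$$|\psi(w)-\langle y,w\rangle|\le\gamma\qquad\text{for all }w\in H.\tag{16}$$

The procedure does not need to know $H$.

**Step 2: isolate the large labels.** Hash the elements of $\mathcal W$ independently and uniformly into $D$ buckets. Draw independent uniform signs $\sigma_w$. For each nonempty bucket $B$, query

$$Y_B=\sum_{w\in B}\sigma_wz_w,\qquad Y_B'=\sum_{w\in B}\psi(w)\sigma_wz_w.$$

Let $j=j(B)$ maximize $|z_w|$ in $B$, with a fixed rule for ties. Put

$$\nu_B=\|z_{B\setminus\{j\}}\|,\qquad e_B=Y_B-\sigma_jz_j,\qquad e_B'=Y_B'-\psi(j)\sigma_jz_j.$$

Since $z_w^4\le z_w^2z_j^2$ within $B$, we have $\nu_B^4\le\sum_{w\ne w'\in B}z_w^2z_{w'}^2$, summed over ordered pairs. Each pair collides with probability $1/D$, so $\mathbb E\sum_B\nu_B^4\le1/D$. Given the buckets, $e_B$ and $e_B'$ each have fourth moment at most $3\nu_B^4$. Markov's inequality shows that, with probability at least $1-7/(D\omega^4)\ge0.99$,

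$$\nu_B,\ |e_B|,\ |e_B'|\le\omega\qquad\text{for every }B.\tag{17}$$

**Step 3: locate one label.** Call $B$ *live* if $|Y_B|\ge2\gamma$. If no bucket is live, return $e_0$. Otherwise choose the live bucket with the largest score

$$\beta|Y_B|+\rho\,Y_B'/Y_B.$$

Apply Lemma 12 to it with fresh randomness, obtaining an index $j$. Query $e_0,u_{j,+},u_{j,-}$ and return the one with the largest response.

**Correctness.** Assume (16) and (17). A live bucket with $j=j(B)$ satisfies

$$|z_j|\ge\gamma,\qquad\nu_B\le\theta|z_j|,\qquad|Y_B'/Y_B-\psi(j)|\le\omega/\gamma\le\gamma.$$

Thus Lemma 12 applies. Also, the bucket's score is within $3\gamma$ of

$$\beta|z_j|+\rho\langle y,j\rangle=\max_\pm\langle g,u_{j,\pm}\rangle-cx.$$

If $e_0$ maximizes $\langle g,u\rangle$, there is nothing to prove. Otherwise let a maximizer $u^*$ have label $w$. If $|z_w|\le3\gamma$, then (3) gives

$$\langle g,u^*\rangle\le s\sqrt{[x]_+^2+\varepsilon\|g\|^2}+3\gamma\le\sqrt{[x]_+^2+\varepsilon\|g\|^2},$$

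because $3\gamma\le(1-s)\sqrt\varepsilon/2$. So $e_0$ has regret at most $\varepsilon$, and the output is no worse.

If $|z_w|>3\gamma$, then (17) shows that $w$ is the largest label of a live bucket. When the search succeeds, the output's inner product with $g$ is within $6\gamma$ of the maximum. Its regret is at most $12\gamma/\|g\|\le24\gamma\le\varepsilon$.

The total failure probability is at most $0.08$. Since $\log|\mathcal W|=O(n)$, the selector uses at most $\log_bn+C$ queries on every run. For large $q$, take $n=\lfloor b^{q-C}\rfloor$. This proves Theorem 9(c) and completes Theorem 3. $\square$

### C.4 The linear score

**Proof of Theorem 8(c).** Take

$$U=\{\pm e_0\}\cup\{\sqrt{1-\delta^2}\,e_0+\delta w:w\in\mathcal W\}.$$

Querying $e_0$ and returning the better of $\pm e_0$ is a $\delta$-maximizer. On inputs $g=h$, (14) gives a gap of $2\delta(1-2\zeta)>2A\delta$. Lemma 11 applies for every $n$. $\square$

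**Proof of Theorem 8(b).** For a sufficiently large absolute constant $C_3$, put

$$n=\lfloor q/C_3\rfloor,\quad m=\min\{n,\lfloor\delta^{-2}\rfloor\},\quad k=\Big\lfloor\frac m{257A^2}\Big\rfloor,\quad\rho=\frac{\delta\sqrt m}4.$$

The hypothesis ensures $k\ge1$. Take $k$ orthogonal blocks of dimension $n$, all orthogonal to $e_0$. The candidates are $\sqrt{1-\rho^2}\,e_0+\rho w$, where $w$ ranges over an $m^{-1/2}$-net of the unit sphere of each block.

*Estimation.* Apply Lemma 11 in dimension $kn$ with $\zeta=\sqrt3/2$. When $\|r\|\ge1/2$, some block of $r$ has norm at least $1/(2\sqrt k)$. Some net point then has $\langle r,w\rangle\ge1/(4\sqrt k)$. Its candidate's values on the two inputs differ by at least $\rho/(2\sqrt k)>2A\delta$. Estimation therefore needs $kn/4$ queries, which is the claimed order.

*Comparing blocks.* Let $s_i$ be the norm of block $i$ of $g$, so $\sum_is_i^2\le1$. A Gaussian query within that block returns $s_iG$, with $G\sim N(0,1)$. One query per block discards the zero blocks almost surely. If all are zero, any output is optimal. For the other blocks, $\log|s_iG|$ is $\log s_i$ plus noise with a fixed law of finite variance.

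We claim that, for a set $I$ of blocks and $0<t\le1$, $O(|I|/t^2)$ queries find a block with $s_i\ge e^{-t}\max_{j\in I}s_j$, with probability at least $19/20$. In round $l\ge1$, estimate each surviving $\log s_i$ to accuracy $t_l=0.9^l\,t/18$, with failure probability $\alpha_l=0.9^l/540$. By Chebyshev's inequality, this takes $O(t_l^{-2}\alpha_l^{-1})$ queries per block. Keep the better half, rounded up, until one block remains.

Except with probability $3\alpha_l$, the best block's estimate is accurate and fewer than half of the estimates are inaccurate. The largest surviving $\log s_i$ then falls by at most $2t_l$. The losses sum to at most $t$, and the failure probabilities to at most $1/20$. Each round keeps at most $2/3$ of the blocks. Since $2/3<0.9^3$, the costs sum to $O(|I|/t^2)$. This proves the claim.

*Maximization.* Let $s_*=\max_is_i$.

1. Apply the claim to all nonzero blocks with $t=1$, and measure the returned block fully. With probability at least $19/20$, its norm $s$ lies in $[s_*/e,s_*]$.
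2. Make one fresh Gaussian query per block. Let $I$ contain the blocks whose response has magnitude at least $s/20$. A fixed best block is omitted with probability at most $1/20$. Also $\mathbb E[|I|\mid s]\le400/s^2$, so $|I|>8000/s^2$ has probability at most $1/20$. If $I$ is this large or empty, return any candidate.
3. Apply the claim to $I$ with $t=\min\{1,1/(s\sqrt m)\}$. This costs $O(|I|\max\{1,s^2m\})=O(m)$ queries. On success, the returned block has norm at least $s_*-ts_*\ge s_*-e/\sqrt m$.
4. Measure that block fully and return its best candidate.

With probability at least $4/5$, the loss is at most $\rho(e+1)/\sqrt m\le\delta$. Every run uses $O(n+m)$ queries, which is at most $q$ for large $C_3$. The family therefore has a $q$-query $\delta$-maximizer. $\square$
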